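# Algorithmic Stability at Its Limit: Matching Generalization Bounds with Unbounded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability bounds for unbounded losses multiply the confidence term by a diameter of the data space, such as the subweibull diameter of Li, Zhu and Liu (2024). We determine how far these bounds can be improved when the loss is $\gamma$-Lipschitz in each of the $n$ training points. For $2\le p\le n$, the generalization gap minus an i.i.d. sampling term has $L_p$ norm at most of order $\gamma(\bar d+p\sigma_{n,p})$. Here $\bar d$ is the mean distance between two examples, and $\sigma_{n,p}$ measures the fluctuations of i.i.d. sums of one Lipschitz function. On every Polish metric probability space with a finite second moment and a set of measure between $1/4$ and $3/4$, we construct a single algorithm that attains this order whenever it is finite. For standard Gaussian data in dimension $q$, the worst case is therefore $\gamma(\sqrt q+p)$, whereas diameter bounds are at least of order $\gamma p\sqrt q$. We also find the exact order of the subweibull moment inequality of Li, Zhu and Liu for $2\le p\le n$.

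## 1. Introduction

A learning algorithm is called stable if no single training example has much effect on its output. Stability was used to analyze local classification rules by Rogers & Wagner (1978) and Devroye & Wagner (1979). Bousquet & Elisseeff (2002) turned it into a general method for bounding the difference between test error and training error.

For bounded losses, the high probability theory is now tight. Feldman & Vondrák (2019) and Bousquet et al. (2020) reduced the cost of $\gamma$-uniform stability to $\gamma\log n\log(1/\delta)$, and Nguyen-Cung & Nguyen (2026a;b) removed the factor $\log n$. Matching examples were given by Liu & Lu (2020) at constant confidence, and by Dewasurendra (2026) and Nguyen-Cung & Nguyen (2026b) at high confidence.

For unbounded losses, Kontorovich (2014) let the effect of replacing an example grow with the distance between the two examples. He measured this distance by a subgaussian diameter. Later work treated subexponential diameters (Maurer & Pontil, 2021), subweibull diameters (Li et al., 2024) and $L_p$ diameters (Lei et al., 2026). For a subweibull diameter $\Delta_\alpha$ with $\alpha\le1$, the stability term of Li et al. (2024) has order
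$$\gamma\Delta_\alpha\big(p\log n+p^{1/\alpha+1/2}\big),\qquad p=\log(1/\delta).\tag{1}$$
No lower bound accompanies (1). It leaves open whether the logarithm is needed, whether the exponent $1/\alpha+1/2$ is real, and whether a diameter is the right scale for a given distribution.

We answer all three questions for algorithms that are Lipschitz in the training points, in the range $2\le p\le n$. There are three contributions.

1. We show that one Lipschitz function carries all the heavy tails of a metric probability space with a finite second moment. Every other Lipschitz function exceeds it only by a subexponential amount. We then prove a moment inequality, with no factor $\log n$, for dependent sums whose differences have this form.
2. We show that the stability term is at most of order $\gamma(\bar d+p\sigma_{n,p})$. On each space with a set of measure between $1/4$ and $3/4$, we construct an algorithm attaining this order. The typical distance $\bar d$ enters only additively.
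3. We deduce that the optimal form of (1) is $\gamma\Delta_\alpha(p+p^{1/\alpha+1/2}/\sqrt n)$. The exponent of Li et al. (2024) is correct, but its coefficient is too large by a factor $\sqrt n$.

Section 2.1 fixes notation and Section 2.2 gives the concentration inequalities. The upper bound is in Section 2.3 and the matching example is in Section 2.4. Sections 2.5 and 2.6 contain applications. The proofs are in the Appendix.

## 2. Main Results

### 2.1. Preliminaries

Let $(\mathcal Z,d,\mu)$ be a Polish metric space with a Borel probability measure that is not a point mass. For independent $Z,Z'\sim\mu$, we assume $\mathbb E d(Z,Z')^2<\infty$ and put
$$\rho(z)=\mathbb E d(z,Z'),\qquad \bar d=\mathbb E d(Z,Z').$$
We call $\mu$ *balanced* if some Borel set has measure in $[1/4,3/4]$. This holds unless one point has mass above $3/4$.

Let $\mathrm{Lip}$ be the set of real $1$-Lipschitz functions on $\mathcal Z$. It contains $\rho$. For independent $Z_1,\dots,Z_n\sim\mu$, define
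$$\sigma^2=\sup_{f\in\mathrm{Lip}}\operatorname{Var}f(Z),\qquad 
\sigma_{n,p}=\frac1{\sqrt{np}}\sup_{f\in\mathrm{Lip}}\Big\|\sum_{j=1}^n\big(f(Z_j)-\mathbb Ef\big)\Big\|_p .$$
The number $\sigma^2\in(0,\infty)$ is the spread constant of Alon et al. (1998). By Lemma A.3, $\sigma\le 2e\,\sigma_{n,p}$ for $2\le p\le n$.

For $\alpha>0$, let $\|X\|_{\psi_\alpha}=\inf\{t>0:\mathbb E\exp(|X/t|^\alpha)\le2\}$. The subweibull diameter is $\Delta_\alpha=\|d(Z,Z')\|_{\psi_\alpha}$. A *symmetric Weibull* variable is symmetric and satisfies $\mathbb P(|X|>t)=e^{-t^\alpha}$. Its $L_p$ norm has order $p^{1/\alpha}$.

For a function of independent variables $Z_1,\dots,Z_n$, the operator $\mathbb E_j$ integrates out $Z_j$, and $D_j=\mathrm{Id}-\mathbb E_j$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, are universal unless a subscript indicates otherwise.

### 2.2. Concentration Inequalities

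We begin with a common envelope for all Lipschitz functions.

**Theorem 2.1.** *There is a nonnegative $r\in\mathrm{Lip}$ with $\mathbb Er\le\sigma$ and $\mathbb Er^2\le2\sigma^2$ such that every $f\in\mathrm{Lip}$ satisfies*
$$\mathbb E\exp\left(\frac{\big(|f(Z)-\mathbb Ef|-r(Z)\big)_+}{8\sigma}\right)\le2 .$$

*Remark 2.2.* Under convexity assumptions, Milman (2009) showed that weak concentration implies exponential concentration. Theorem 2.1 says that, in general, one function accounts for the whole failure of this implication. The proof adapts the graph-theoretic idea of deleting a maximal non-expanding set; see Krivelevich (2019).

The next inequality permits differences that consist of a fixed envelope and a remainder depending on the whole sample.

**Theorem 2.3.** *Let $Z_1,\dots,Z_n$ be independent, not necessarily identically distributed, and let $g_1,\dots,g_n$ be integrable functions of them with $\mathbb E_ig_i=0$. Let $p\ge2$, $0<\alpha\le1$ and $\beta\ge0$. Suppose that, almost surely for all $i\ne j$,*
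$$|D_jg_i|\le r_j(Z_j)+\beta\xi_{ij},\qquad \mathbb E_j\exp(\xi_{ij}^\alpha)\le2,$$
*where $0\le r_j(Z_j)\in L_p$ and the $\xi_{ij}\ge0$ are functions of $Z_1,\dots,Z_n$. With $V=\sum_j\mathbb Er_j^2$,*
$$\Big\|\sum_{i=1}^n\big(g_i-\mathbb E[g_i|Z_i]\big)\Big\|_p\le C_\alpha\beta np^{1/\alpha}+Cp\sqrt{nV}+C\sqrt{np}\,\Big\|\sum_{j=1}^n\big(r_j(Z_j)-\mathbb Er_j\big)\Big\|_p .$$

This determines the worst case under two subweibull hypotheses. The first is that of Lemma 2.15 in Li et al. (2024). The second uses conditional norms, as Maurer & Pontil (2021) do for a single function.

**Theorem 2.4.** *Let $\alpha,\beta,M>0$ and $2\le p\le n$. The suprema below are over independent $Z_1,\dots,Z_n$ and integrable $g_i$ with $\mathbb E_ig_i=0$.*

*1.) Require that $\|\mathbb E[g_i|Z_i]\|_{\psi_\alpha}\le M$. For $j\ne i$, require that replacing $Z_j$ by an independent copy $Z_j'$ changes $g_i$ by at most $H_j(Z_j,Z_j')$, where $\|H_j(Z_j,Z_j')\|_{\psi_\alpha}\le\beta$. Then*
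$$\sup\Big\|\sum_ig_i\Big\|_p\asymp_\alpha\beta\big(np+\sqrt n\,p^{1/\alpha+1/2}\big)+M\big(\sqrt{np}+p^{1/\alpha}\big).$$

*2.) Require instead that $\mathbb E[g_i|Z_i]=0$, and that $\mathbb E_j\exp(|D_jg_i/\beta|^\alpha)\le2$ almost surely for $j\ne i$. Then*
$$\sup\Big\|\sum_ig_i\Big\|_p\asymp_\alpha\beta n\,p^{\max\{1,1/\alpha\}}.$$

*Remark 2.5.* For $\alpha\le1$, the interaction term of Li et al. (2024) is $\beta(np\log n+np^{1/\alpha+1/2})$. For $\alpha>2$, it contains $\beta n^{3/2-1/\alpha}p^{1/\alpha+1/2}$, which is superlinear in $n$. The inequality of Yuan & Li (2023), which needs only unconditional moments, gives $\beta np^{1+1/\alpha}\log n$. The logarithm-free inequalities of Nguyen-Cung & Nguyen (2026a;b) assume bounded differences.

Our proof of Theorem 2.3 takes three devices from Nguyen-Cung & Nguyen (2026b): the representation by mixed differences, the obstacle decomposition of a test function, and the use of four-point differences to exploit its support. The new step handles unbounded differences. We use nested decompositions at all heights and truncate at a level that varies from point to point. The truncation costs then telescope.

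### 2.3. Upper Bounds for Algorithmic Stability with Unbounded Losses

A deterministic algorithm $\mathcal A$ maps $S=(Z_1,\dots,Z_n)\sim\mu^n$ to a hypothesis $\mathcal A_S$. Its loss $\ell(\mathcal A_S,z)\ge0$ is jointly measurable. Write
$$R=\mathbb E_Z\ell(\mathcal A_S,Z),\qquad R_n=\frac1n\sum_{i=1}^n\ell(\mathcal A_S,Z_i),\qquad \bar\ell(z)=\mathbb E_S\ell(\mathcal A_S,z).$$
We assume that the mean loss $\bar\ell$ is integrable. As in Nguyen-Cung & Nguyen (2026b), we split the gap into a *sampling error* and a *stability error* $\mathcal E$:
$$R-R_n=\frac1n\sum_{i=1}^n\big(\mathbb E\bar\ell-\bar\ell(Z_i)\big)+\mathcal E.\tag{2}$$
The sampling error is an i.i.d. average. It is present even if the algorithm ignores the data.

**Definition 2.6.** The algorithm is *$\gamma$-Lipschitz stable*, for $\gamma>0$, if
$$|\ell(\mathcal A_s,z)-\ell(\mathcal A_{s'},z)|\le\gamma\sum_{j=1}^nd(s_j,s_j')\qquad\text{for all }s,s'\in\mathcal Z^n,\ z\in\mathcal Z.$$

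*Remark 2.7.* This is the metric form of the replacement condition in Lei et al. (2026). The *total* Lipschitz stability of Kontorovich (2014) and Li et al. (2024) also requires the loss to be $\gamma$-Lipschitz in $z$, with the same small $\gamma$. That extra requirement alone gives $|R-R_n|\le\frac\gamma n\sum_i\rho(Z_i)$. By Lemma A.2, it follows that $\|R-R_n\|_p\lesssim_\alpha\gamma\Delta_\alpha(1+p^{1/\alpha}/n)$ for $2\le p\le n$, which is already smaller than (1).

The proof of (1) uses the extra requirement only for the sampling error, so it bounds $\mathcal E$ under Definition 2.6. Our upper and lower bounds concern this larger class.

**Theorem 2.8.** *Let $2\le p\le n$. Every $\gamma$-Lipschitz stable algorithm satisfies*
$$\|\mathcal E\|_p\le2\gamma\bar d+C\gamma p\,\sigma_{n,p}.$$
*In particular, if $e^{-n}\le\delta\le e^{-2}$, then with probability at least $1-\delta$,*
$$|\mathcal E|\lesssim\gamma\bar d+\gamma\,\sigma_{n,\log(1/\delta)}\log(1/\delta).$$

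### 2.4. Lower Bounds for Algorithmic Stability with Unbounded Losses

We now construct the matching example. Its hypotheses are nonnegative functions $h$ on $\mathcal Z$, and $\ell(h,z)=h(z)$. Equivalently, we use the absolute loss with all labels equal to zero.

Take $r$ from Theorem 2.1. Choose a centered $f_0\in\mathrm{Lip}$ with $\operatorname{Var}f_0\ge\sigma^2/2$, and choose its sign so that $\operatorname{Cov}(f_0,r)\ge0$. Put
$$f_*=\tfrac13\big(f_0+2(r-\mathbb Er)\big),\qquad T=\sum_{j=1}^nf_*(Z_j).$$
For a set $B$ with $1/4\le\mu(B)\le3/4$, let $\chi=\pm(\mathbf 1_B-\mu(B))$, with the sign chosen so that $\mathbb E[\chi f_*]\ge0$. Define
$$\mathcal A^*_S(z)=\frac{\varepsilon\gamma}2\sum_{j=1}^n\big(d(z,Z_j)-\rho(z)+\rho(Z_j)\big)+\frac{(1-\varepsilon)\gamma}2\big(|T|-\chi(z)T\big).\tag{3}$$

**Theorem 2.9.** *There is a universal $\varepsilon\in(0,1/2]$ such that the following holds for every balanced $\mu$. The algorithm $\mathcal A^*$ is symmetric and $\gamma$-Lipschitz stable, and its sampling error is zero. For all $2\le p\le n$ with $\sigma_{n,p}<\infty$,*
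$$\|R-R_n\|_p\ge c\gamma\big(\bar d+p\,\sigma_{n,p}\big).$$

Let $W_{n,p}$ be the supremum of $\|\mathcal E\|_p$ over all losses and all $\gamma$-Lipschitz stable algorithms on the given space.

**Corollary 2.10.** *Let $\mu$ be balanced, $2\le p\le n$ and $\sigma_{n,p}<\infty$. Then*
$$W_{n,p}\asymp\gamma\big(\bar d+p\,\sigma_{n,p}\big).$$
*Among the losses and $\gamma$-Lipschitz stable algorithms for which $\bar\ell$ is $L$-Lipschitz,*
$$\sup\|R-R_n\|_p\asymp\gamma\bar d+\Big(\gamma p+L\sqrt{p/n}\Big)\sigma_{n,p}.$$

*Remark 2.11.* The second term of (3) makes the gap a product of two sums, as in the Rademacher example of Bousquet et al. (2020, Proposition 9). Theorem 2.1 is what allows one function $f_*$ to serve for every $p$.

The example also gives lower bounds on tails. Suppose that $2p\le n$ and $\sigma_{n,2p}\le K\sigma_{n,p}<\infty$. Theorems 2.8 and 2.9 show that the $L_p$ and $L_{2p}$ norms of the gap of $\mathcal A^*$ are comparable. The Paley–Zygmund inequality, applied to $|R-R_n|^p$, then gives $|R-R_n|\ge c\gamma(\bar d+p\sigma_{n,p})$ with probability at least $e^{-C_Kp}$.

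### 2.5. Application to Subweibull Diameters

**Corollary 2.12.** *For $\alpha>0$ and $2\le p\le n$,*
$$W_{n,p}\lesssim_\alpha\gamma\Delta_\alpha\Big(p+\frac{p^{1/\alpha+1/2}}{\sqrt n}\Big).$$
*The reverse inequality holds for the symmetric Weibull law on $\mathbb R$.*

For $\alpha\le1$, heavy tails therefore leave the order of this bound unchanged until $\log(1/\delta)$ reaches $n^{\alpha/(2-\alpha)}$. In (1), the heavy-tailed term takes over once $\log(1/\delta)$ is a power of $\log n$.

### 2.6. Application to High-dimensional Data

**Corollary 2.13.** *Let $2\le p\le n$.*

*1.) If $\mu=N(0,\Sigma)$ on Euclidean $\mathbb R^q$ with $\Sigma\ne0$, then*
$$W_{n,p}\asymp\gamma\Big(\sqrt{\operatorname{tr}\Sigma}+p\sqrt{\|\Sigma\|_{\rm op}}\Big).$$

*2.) If $\mu$ is uniform on $\{0,1\}^q$ with the normalized Hamming metric, then*
$$W_{n,p}\asymp\gamma\big(1+p/\sqrt q\big).$$

In the first case, Li et al. (2024) obtain $\gamma\sqrt{\operatorname{tr}\Sigma}\,p\log n$. In the second, the algorithms are $\gamma$-uniformly stable, and the optimal bound under uniform stability is $\gamma p$. Thus Theorem 2.8 also gives an improvement for bounded differences.

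## 3. Conclusions

For Lipschitz stable algorithms on a balanced space, we determined the worst stability error up to universal constants, for all moments $2\le p\le n$. The confidence level multiplies the fluctuation of Lipschitz functions, which can be far smaller than the typical distance between examples. Our example uses a loss designed for the purpose. The corresponding question for a prescribed loss, or with a prescribed Lipschitz constant in the test point for every sample, is not settled here.

## A. Auxiliary Lemmas

We use three standard facts; for the first two, see Ledoux & Talagrand (1991). Here the $\epsilon_j$ are independent uniform signs, independent of all other variables.

- *Symmetrization.* For independent centered $X_j$, the $L_p$ norms of $\sum_jX_j$ and $\sum_j\epsilon_jX_j$ agree within a factor $2$.
- *Contraction.* If $|X_j|\le|Y_j|$ for all $j$, then $\|\sum_j\epsilon_jX_j\|_p\le\|\sum_j\epsilon_jY_j\|_p$.
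- We have $\|X\|_{\psi_\alpha}\asymp_\alpha\sup_{p\ge1}p^{-1/\alpha}\|X\|_p$. Hence centering and conditional expectation increase $\|X\|_{\psi_\alpha}$ by at most a factor $C_\alpha$.

**Lemma A.1** (Rio, 2009). *Martingale differences $X_1,\dots,X_n$ satisfy $\|\sum_iX_i\|_p^2\le(p-1)\sum_i\|X_i\|_p^2$ for $p\ge2$.*

**Lemma A.2** (Kuchibhotla & Chakrabortty, 2022; Li et al., 2024, Lemma B.3). *Let $X_1,\dots,X_n$ be independent and centered, with $\|X_j\|_{\psi_\alpha}\le1$. For $2\le p\le n$,*
$$\Big\|\sum_jX_j\Big\|_p\le C_\alpha\big(\sqrt{np}+p^{1/\alpha}\big).$$

Since $p\le n$, the case $\alpha>1$ follows from the case $\alpha=1$.

**Lemma A.3.** *Let $X_1,\dots,X_n\in L_p$ be i.i.d. and centered, and let $2\le p\le n$. Then*
$$\Big\|\sum_jX_j\Big\|_p\ge\max\Big\{\|X_1\|_p,\ \frac{\sqrt{np}}{2e}\|X_1\|_2\Big\}.$$
*A partial sum with at least $\lfloor n/2\rfloor$ terms has $L_p$ norm at least $\frac13\|\sum_jX_j\|_p$.*

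*Proof.* By Jensen's inequality, dropping terms cannot increase the norm. This gives the bound $\|X_1\|_p$. Splitting the sum into three blocks of size at most $\lfloor n/2\rfloor$ gives the last claim.

Let $Y_j=X_j-X_j'$ with independent copies $X_j'$. Put $s=\|X_1\|_2$ and $k=\lfloor p/2\rfloor\ge p/4$. By symmetry, every monomial in the $Y_j$ of degree $2k$ has nonnegative mean. Keeping only the products of $k$ distinct squares,
$$\mathbb E\Big(\sum_jY_j\Big)^{2k}\ge\binom nk\frac{(2k)!}{2^k}(2s^2)^k\ge\Big(\frac nk\Big)^k\Big(\frac{2k}e\Big)^{2k}s^{2k}\ge\Big(\frac{nps^2}{e^2}\Big)^k.$$
Finally, $\|\sum_jY_j\|_{2k}\le2\|\sum_jX_j\|_p$. □

## B. Proofs of Section 2.2

*Proof of Theorem 2.1.* Let $\mathcal K$ be the set of nonnegative $r\in\mathrm{Lip}$ with $\mu(r>0)\le1/2$. For $r\in\mathcal K$, Cauchy–Schwarz gives $(\mathbb Er)^2\le\frac12\mathbb Er^2$. Hence $\mathbb Er^2\le2\operatorname{Var}r\le2\sigma^2$ and $\mathbb Er\le\sigma$. We maximize
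$$J(r)=\mathbb Er-4\sigma\mu(r>0)\qquad\text{over }r\in\mathcal K.$$

To see that a maximizer exists, fix a ball of measure greater than $1/2$, with center $z_0$ and radius $b$. Each $r\in\mathcal K$ vanishes somewhere in this ball, so $r\le d(\cdot,z_0)+b$. By separability and equicontinuity, a maximizing sequence has a pointwise convergent subsequence. Dominated convergence applies to $\mathbb Er$, and Fatou's lemma applies to $\mu(r>0)$. The limit $r$ therefore lies in $\mathcal K$ and maximizes $J$. Since $J(r)\ge J(0)=0$, we have $\mu(r>0)\le1/4$.

Let $f\in\mathrm{Lip}$ be centered, and put $Y=(f-r-2\sigma)_+$. Chebyshev's inequality gives $\mu(f>2\sigma)\le1/4$. Thus $r_t=\max\{r,f-2\sigma-t\}$ belongs to $\mathcal K$ for every $t\ge0$. The inequality $J(r_t)\le J(r)$ yields
$$G(t):=\mathbb E(Y-t)_+\le4\sigma\mu(r=0,\ f>2\sigma+t)\le4\sigma\mu(Y>t).$$
In particular, $G(0)\le\sigma$. The function $G$ is absolutely continuous with $G'(t)=-\mu(Y>t)$ almost everywhere, so $G(t)\le\sigma e^{-t/(4\sigma)}$. For $\lambda=1/(8\sigma)$,
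$$\mathbb Ee^{\lambda Y}=1+\lambda G(0)+\lambda^2\int_0^\infty e^{\lambda t}G(t)\,dt\le\frac54 .$$
Applying this to both $f$ and $-f$ gives $\mathbb E\exp(\lambda(|f|-r-2\sigma)_+)\le3/2$. The theorem follows because $\frac32e^{1/4}<2$. □

For the rest of this section, $S=(Z_1,\dots,Z_n)$ has arbitrary independent coordinates. The $D_j$ are commuting orthogonal projections in $L_2$. In the Hoeffding decomposition, $D_j$ keeps the component indexed by $J\subseteq\{1,\dots,n\}$ exactly when $j\in J$. Hence $\mathcal L=\sum_jD_j$ multiplies that component by $|J|$. It is invertible on centered functions, and
$$\operatorname{Var}v\le\mathbb E[v\mathcal Lv],\qquad\sum_{i\ne j}\|D_iD_jv\|_2^2\le\|\mathcal Lv\|_2^2.\tag{4}$$

The next lemma is a nested version of the decomposition of Nguyen-Cung & Nguyen (2026b). We construct it by the divisible sandpile iteration (Levine & Peres, 2009).

**Lemma B.1.** *Let $N\ge1$ be an integer, and let $\varphi=\varphi(S)$ satisfy $0\le\varphi\le2^N$ and $\mathbb E\varphi=1$. There are $u_1\ge\dots\ge u_N=0$ in $L_2$ such that $\varphi_k=\varphi-\mathcal Lu_k$ satisfies*
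$$0\le\varphi_k\le2^k,\qquad\mathbb E\varphi_k=1,\qquad\varphi_k=2^k\ \text{ on }\{u_k>0\}.$$

*Proof.* Starting from $0$, iterate the order-preserving map
$$\Phi_k(u)=\frac1n\Big(\varphi-2^k+\sum_j\mathbb E_ju\Big)_+ .$$
The iterates increase with time and decrease with $k$. They vanish when $k=N$.

Each iterate $u$ is bounded and satisfies $u\le\Phi_k(u)$. Therefore $\mathcal Lu\le\varphi-2^k$ on $\{u>0\}$. By (4),
$$\operatorname{Var}u\le\mathbb E[(\varphi-2^k)u]\le\|\varphi\|_2\sqrt{\operatorname{Var}u}-(2^k-1)\mathbb Eu.$$
This bounds both $\operatorname{Var}u$ and $\mathbb Eu$ uniformly in time. The iterates thus converge in $L_2$ to a fixed point $u_k$.

The fixed point equation gives $\varphi_k=\min\{2^k,\varphi+\sum_j\mathbb E_ju_k\}$, and this minimum equals $2^k$ where $u_k>0$. Finally, $\mathbb E\mathcal Lu_k=0$. □

For an array $a=(a_{ij})_{i\ne j}$ of functions in $L_2$, define
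$$\mathcal Ta=\mathcal L^{-1}\sum_{i\ne j}D_iD_ja_{ij}.$$

**Lemma B.2.** *Let $p\ge2$. Each hypothesis below is assumed almost surely for all $i\ne j$.*

*1.) If $0<\alpha\le1$ and $\mathbb E_j(|a_{ij}|-m^{1/\alpha})_+^2\le4^{-m}$ for all integers $m\ge0$, then $\|\mathcal Ta\|_p\le C_\alpha np^{1/\alpha}$.*

*2.) If $|a_{ij}|\le r_j(Z_j)\le\tau$ with $\tau>0$, and $\sum_j\mathbb Er_j^2\le V$, then $\|\mathcal Ta\|_p\le Cp\sqrt{n(V+p\tau^2)}$.*

*3.) If $|a_{ij}|\le r_j(Z_j)$, then $\|\mathcal Ta\|_p\le4\sqrt{np}\,\|\sum_jr_j(Z_j)\|_p$.*

*Proof.* Write $F=\mathcal Ta$, which is centered. For $v\in L_2$,
$$\mathbb E[F\mathcal Lv]=\sum_{i\ne j}\mathbb E[a_{ij}D_iD_jv].\tag{5}$$
Taking $v=\mathcal L^{-1}F$ and using (4) gives $\|F\|_2^2\le\sum_{i\ne j}\|a_{ij}\|_2^2$.

**Setup for parts 1 and 2.** Let $\varphi$ be as in Lemma B.1, and put $v_k=u_k-u_{k+1}\ge0$ for $1\le k<N$. Then $\mathcal Lv_k=\varphi_{k+1}-\varphi_k$, so
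$$\|\mathcal Lv_k\|_2^2\le\mathbb E\varphi_k^2+\mathbb E\varphi_{k+1}^2\le3\cdot2^k.$$
Since $\varphi_N=\varphi$ and $\operatorname{Var}\varphi_1\le1$,
$$\mathbb E[F\varphi]\le\|F\|_2+\sum_{k=1}^{N-1}\mathbb E[F\mathcal Lv_k].\tag{6}$$

Let $S^i,S^j,S^{ij}$ be obtained from $S$ by replacing the indicated coordinates with independent copies $Z_i',Z_j'$. For fixed $k$, set
$$w_{ij}=v_k(S)-v_k(S^i)-v_k(S^j)+v_k(S^{ij}).$$
Then $\mathbb E[w_{ij}|S]=D_iD_jv_k$ and $\mathbb Ew_{ij}^2=4\|D_iD_jv_k\|_2^2$. By (4) and (5),
$$\mathbb E[F\mathcal Lv_k]=\sum_{i\ne j}\mathbb E[a_{ij}w_{ij}],\qquad\sum_{i\ne j}\mathbb Ew_{ij}^2\le12\cdot2^k.\tag{7}$$

In each part we find numbers $t_N$ such that $\mathbb E[F\varphi]\le t_N$ for every such $\varphi$. This implies $\mathbb P(F>t_N)<2^{-N}$, since otherwise we could take $\varphi$ to be the normalized indicator of this event. The same holds for $-F$. Thus $N^*=\min\{N\ge1:|F|\le t_N\}$ satisfies $\mathbb P(N^*>N)\le2^{1-N}$, and
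$$|F|\le t_{N^*},\qquad\|N^*\|_s\le Cs\quad\text{for all }s\ge1.\tag{8}$$

**Part 1.** Fix $k$ and let $\theta=2^k/n$. For every integer $m\ge0$,
$$|a_{ij}w_{ij}|\le m^{1/\alpha}|w_{ij}|+\theta\big(|a_{ij}|-m^{1/\alpha}\big)_+^2+\frac{w_{ij}^2}{4\theta}.$$
Let $\widetilde{\mathbb E}_j$ integrate out both $Z_j$ and $Z_j'$. Applying it and then minimizing over $m$ gives
$$\widetilde{\mathbb E}_j|a_{ij}w_{ij}|\le\frac{\widetilde{\mathbb E}_jw_{ij}^2}{4\theta}+\eta_k\big(\widetilde{\mathbb E}_j|w_{ij}|\big),\qquad\eta_k(t)=\inf_{m\ge0}\big(m^{1/\alpha}t+\theta4^{-m}\big).$$
The function $\eta_k$ is nonnegative, nondecreasing and concave, hence subadditive. Also,
$$\widetilde{\mathbb E}_j|w_{ij}|\le2(\mathbb E_jv_k)(S)+2(\mathbb E_jv_k)(S^i),$$
and $S^i$ has the same law as $S$. Therefore (7) gives
$$\mathbb E[F\mathcal Lv_k]\le3n+4n\,\mathbb E\sum_j\eta_k(\mathbb E_jv_k).\tag{9}$$

We now choose $m$ pointwise. Let $\kappa=\kappa(S)$ be the number of indices $k$ with $u_k(S)>0$. By monotonicity, $u_k>0$ exactly when $k\le\kappa$. If $k>\kappa$, then $v_k(S)=0$, and so
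$$0\le\sum_j\mathbb E_jv_k=-\mathcal Lv_k=\varphi_k-\varphi_{k+1}.$$
The choice $m=(k-\kappa)_+$ thus yields
$$\sum_j\eta_k(\mathbb E_jv_k)\le(k-\kappa)_+^{1/\alpha}(\varphi_k-\varphi_{k+1})+2^k4^{-(k-\kappa)_+}.$$
Sum this over $1\le k<N$. By summation by parts, the first terms contribute at most
$$N^{1/\alpha-1}\sum_{\kappa<k<N}(k-\kappa)(\varphi_k-\varphi_{k+1})\le N^{1/\alpha-1}\sum_{k=1}^{N-1}\varphi_k,$$
whose mean is at most $N^{1/\alpha}$. The second terms contribute at most $3\cdot2^\kappa$. We have $\kappa<N$, and $\varphi_\kappa=2^\kappa$ when $\kappa\ge1$. Hence $2^\kappa\le1+\sum_{k=1}^{N-1}\varphi_k$, and $\mathbb E2^\kappa\le N$.

The hypothesis with $m=0$ gives $\|F\|_2\le n$. Combining (6) and (9),
$$\mathbb E[F\varphi]\le3nN+4n\big(N^{1/\alpha}+3N\big)\le19nN^{1/\alpha}.$$
Part 1 follows from (8).

**Part 2.** Put $Q=\sum_jr_j(Z_j)^2$. If $w_{ij}\ne0$, then $u_k$ is positive at one of $S,S^i,S^j,S^{ij}$. The first two of these samples have $j$-th coordinate $Z_j$, and the last two are independent of $Z_j$. Since $\mathbf 1_{\{u_k>0\}}\le2^{-k}\varphi_k$,
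$$\sum_{i\ne j}\mathbb E\big[a_{ij}^2\mathbf 1_{\{w_{ij}\ne0\}}\big]\le2n\,2^{-k}\big(\mathbb E[Q\varphi_k]+V\big).$$
By independence and $e^x\le1+(e-1)x$ on $[0,1]$, we have $\log\mathbb Ee^{Q/\tau^2}\le(e-1)V/\tau^2$. The Gibbs variational inequality then gives
$$\mathbb E[Q\varphi_k]\le\tau^2\log\mathbb Ee^{Q/\tau^2}+\tau^2\,\mathbb E[\varphi_k\log\varphi_k]\le2V+\tau^2N.$$
Cauchy–Schwarz in (7) yields $\mathbb E[F\mathcal Lv_k]\le9\sqrt{n(V+\tau^2N)}$. Also $\|F\|_2\le\sqrt{nV}$. By (6), we may take $t_N=9N\sqrt{n(V+\tau^2N)}$, and part 2 follows from (8).

**Part 3.** Put $U=\sum_jr_j(Z_j)$ and $h_i=D_i\sum_{j\ne i}D_ja_{ij}$. Since $|\sum_{j\ne i}D_ja_{ij}|\le U+\mathbb EU$, we have $\|h_i\|_p\le4\|U\|_p$.

For an ordering $\pi$ of the coordinates, let $h_i^\pi$ be $h_i$ with all coordinates after $i$ integrated out. As $\mathbb E_ih_i=0$, the $h_i^\pi$ are martingale differences in the order $\pi$. Lemma A.1 gives $\|\sum_ih_i^\pi\|_p\le4\sqrt{np}\,\|U\|_p$.

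Every nonzero Hoeffding component of $h_i$ has an index set $J$ containing $i$. It survives in $h_i^\pi$ exactly when $i$ comes last in $J$. For a uniform ordering this has probability $1/|J|$. Hence $F=\mathbb E_\pi\sum_ih_i^\pi$, and the triangle inequality proves part 3. □

*Proof of Theorem 2.3.* Replace $g_i$ by $g_i-\mathbb E[g_i|Z_i]$, which preserves the hypotheses. The new $g_i$ is a telescoping sum of conditional expectations of the $D_jg_i$ with $j\ne i$, so it lies in $L_2$. Its nonzero Hoeffding components have $i\in J$ and $|J|\ge2$. Define
$$K_{ij}=\frac12\mathrm{Id}+\frac12\int_0^1\prod_{l\ne i,j}\big(t\,\mathrm{Id}+(1-t)\mathbb E_l\big)\,dt.$$
On a component with $i,j\in J$, this operator multiplies by $|J|/(2(|J|-1))$. There are $|J|-1$ choices of $j\in J\setminus\{i\}$, so
$$\sum_ig_i=2\,\mathcal T\big((K_{ij}D_jg_i)_{i\ne j}\big).$$
The operator $K_{ij}$ is an average of operators that integrate out coordinates other than $i$ and $j$. By Jensen's inequality, it preserves each hypothesis of Lemma B.2.

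Let $\tau=\sqrt{V/p}$. Split $D_jg_i$ proportionally into three terms, bounded in absolute value by
$$\beta\xi_{ij},\qquad\min\{r_j(Z_j),\tau\},\qquad(r_j(Z_j)-\tau)_+ .$$
If $\beta=0$ the first term vanishes, and if $V=0$ the last two vanish.

For the first term, $\mathbb E_j(\xi_{ij}-t)_+^2\le C_\alpha e^{-t^\alpha/2}$ for all $t\ge0$. After division by $b_\alpha\beta$, with $b_\alpha$ a large enough constant, this term satisfies part 1 of Lemma B.2. It contributes at most $C_\alpha\beta np^{1/\alpha}$.

By part 2, the second term contributes at most $Cp\sqrt{nV}$.

For the third term, let $U=\sum_j(r_j(Z_j)-\tau)_+$. Then $\mathbb EU\le V/\tau=\sqrt{pV}$. The map $x\mapsto(x-\tau)_+$ is $1$-Lipschitz. Introducing independent copies and using contraction,
$$\|U-\mathbb EU\|_p\le\Big\|\sum_j\epsilon_j\big(r_j(Z_j)-r_j(Z_j')\big)\Big\|_p\le2\Big\|\sum_j\big(r_j(Z_j)-\mathbb Er_j\big)\Big\|_p.$$
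Part 3 now bounds this contribution by the last two terms in the theorem. □

*Proof of Theorem 2.4.* **Part 1.** We have $|D_jg_i|\le r_j(Z_j)$ for $r_j(Z_j)=\mathbb E[H_j(Z_j,Z_j')|Z_j]$, and $\|r_j\|_{\psi_\alpha}\le C_\alpha\beta$. Apply Theorem 2.3 with no remainder. Then apply Lemma A.2 to $\sum_j(r_j-\mathbb Er_j)$ and to $\sum_i\mathbb E[g_i|Z_i]$. This proves the upper bound.

For the lower bound, let the $Z_j$ be symmetric Weibull, and let $m=\lfloor n/2\rfloor$. Set
$$g_i=c_\alpha\beta\operatorname{sign}(Z_i)\sum_{j>m}Z_j\quad(i\le m),\qquad g_i=0\quad(i>m).\tag{10}$$
The hypotheses hold if $c_\alpha$ is small. The sum $\sum_ig_i$ is a product of two independent sums. By Lemma A.3, its $L_p$ norm is at least of order $\beta\sqrt{np}\,(\sqrt{np}+p^{1/\alpha})$. The alternative choice $g_i=c_\alpha MZ_i$ gives order $M(\sqrt{np}+p^{1/\alpha})$. The larger of these two bounds is at least half their sum.

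**Part 2.** The upper bound is Theorem 2.3 with $r_j=0$. For $\alpha>1$, use the exponent $1$ together with $\|\cdot\|_{\psi_1}\le C_\alpha\|\cdot\|_{\psi_\alpha}$.

Example (10) also satisfies the hypotheses of part 2, and gives the lower bound $c_\alpha\beta np$. For the bound $c_\alpha\beta np^{1/\alpha}$, let the $Z_j$ be uniform on $[0,1)$, and let $U=\sum_jZ_j\bmod1$. Choose $\phi$ so that $\phi(U)$ is symmetric Weibull, and put $g_i=c_\alpha\beta\phi(U)$ for all $i$. Given any $n-1$ coordinates, $U$ is uniform. Hence all the hypotheses hold, and $\sum_ig_i=c_\alpha\beta n\phi(U)$ has the required norm. □

## C. Proofs of Section 2.3

*Proof of Theorem 2.8.* We may assume $\sigma_{n,p}<\infty$. Put $h(S,z)=\ell(\mathcal A_S,z)-\bar\ell(z)$. For every $z$, we have $\mathbb E_Sh(S,z)=0$ and $|h(S,z)|\le\gamma\sum_j\rho(Z_j)$. Following the reduction of Bousquet et al. (2020), define
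$$h_i(S,z)=\mathbb E_{Z_i'}h(S^i,z),\qquad g_i=\mathbb E_Zh_i(S,Z)-h_i(S,Z_i).$$
The function $h_i(S,\cdot)$ does not depend on $Z_i$, so $\mathbb E_ig_i=0$. It has mean zero over $S$ at every fixed $z$, so $\mathbb E[g_i|Z_i]=0$. Stability gives $|h(S,z)-h_i(S,z)|\le\gamma\rho(Z_i)$ for all $z$. Therefore
$$\Big\|n\mathcal E-\sum_ig_i\Big\|_p\le2\gamma\Big\|\sum_i\rho(Z_i)\Big\|_p\le2\gamma\big(n\bar d+\sqrt{np}\,\sigma_{n,p}\big).\tag{11}$$

For $j\ne i$, the function $g_i/(2\gamma)$ is $1$-Lipschitz in $Z_j$, whatever the values of the other coordinates. The envelope $r$ of Theorem 2.1 does not depend on those values. Thus
$$\xi_{ij}=\frac1{8\sigma}\Big(\frac{|D_jg_i|}{2\gamma}-r(Z_j)\Big)_+$$
satisfies $\mathbb E_je^{\xi_{ij}}\le2$. Apply Theorem 2.3 to the functions $g_i/(2\gamma)$, with $\alpha=1$, $\beta=8\sigma$ and $r_j=r$. Here $V\le2n\sigma^2$ and $r\in\mathrm{Lip}$, so
$$\Big\|\sum_ig_i\Big\|_p\le C\gamma np\,(\sigma+\sigma_{n,p})\le C'\gamma np\,\sigma_{n,p},$$
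where the last step uses Lemma A.3. Together with (11), this proves the moment bound. Markov's inequality with $p=\log(1/\delta)$ gives the probability bound. □

## D. Proofs of Section 2.4

**Lemma D.1.** *The function $f_*$ is centered and belongs to $\mathrm{Lip}$. For $2\le p\le n$ with $\sigma_{n,p}<\infty$, we have $\|T\|_p\ge c\sqrt{np}\,\sigma_{n,p}$.*

*Proof.* The first claim is immediate. Since $\operatorname{Cov}(f_0,r)\ge0$, we have $\operatorname{Var}f_*\ge\sigma^2/18$. Lemma A.3 gives
$$\sigma\sqrt{np}\le C\|T\|_p.\tag{12}$$

Write $\Lambda(f)=\|\sum_j\epsilon_jf(Z_j)\|_p$. By Theorem 2.1, each centered $f\in\mathrm{Lip}$ satisfies $|f|\le r+8\sigma\xi_f$, where $\xi_f\ge0$ and $\|\xi_f\|_{\psi_1}\le1$. Contraction and Lemma A.2 yield
$$\Lambda(f)\le\Lambda(r)+C\sigma\sqrt{np}.$$
The identity $2r=3f_*-f_0+2\mathbb Er$ and the bound $|f_0|\le r+8\sigma\xi_{f_0}$ imply
$$r\le3|f_*|+8\sigma\xi_{f_0}+2\sigma.$$
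Hence $\Lambda(r)\le3\Lambda(f_*)+C\sigma\sqrt{np}$. By symmetrization and (12), $\|\sum_jf(Z_j)\|_p\le C\|T\|_p$. Now take the supremum over $f$. □

*Proof of Theorem 2.9.* Write $\mathcal A^*=\varepsilon\mathcal A^1+(1-\varepsilon)\mathcal A^2$, where
$$\mathcal A^1_S(z)=\frac\gamma2\sum_j\big(d(z,Z_j)-\rho(z)+\rho(Z_j)\big),\qquad\mathcal A^2_S(z)=\frac\gamma2\big(|T|-\chi(z)T\big).$$
Because $\rho,f_*\in\mathrm{Lip}$ and $|\chi|\le1$, both algorithms have nonnegative outputs and are $\gamma$-Lipschitz stable. Both are symmetric. Their mean losses are the constants $\gamma n\bar d/2$ and $\gamma\mathbb E|T|/2$, so their sampling errors vanish. All these properties pass to $\mathcal A^*$.

Let $G_1,G_2,G$ be the gaps $R-R_n$ of $\mathcal A^1,\mathcal A^2,\mathcal A^*$. In $\mathcal A^1_S(Z_i)$, the summand with $j=i$ is zero and every other summand has mean $\bar d$. Thus $\mathbb EG_1=\gamma\bar d/2$. With $X=\sum_i\chi(Z_i)$, we have
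$$G_2=\frac\gamma{2n}XT,\qquad\mathbb EG_2=\frac\gamma2\mathbb E[\chi f_*]\ge0.$$
Consequently,
$$\|G\|_p\ge\mathbb EG\ge\varepsilon\gamma\bar d/2.\tag{13}$$

Next we bound $\|XT\|_p$ from below. Take disjoint index sets $I,J$ of size $\lfloor n/2\rfloor$, and let $X_I,T_I,X_J,T_J$ be the corresponding partial sums. Let $\mathbb E_I$ and $\mathbb E_J$ integrate out these blocks. Then
$$(\mathrm{Id}-\mathbb E_I)(\mathrm{Id}-\mathbb E_J)(XT)=X_IT_J+X_JT_I,$$
so $\|XT\|_p\ge\frac14\|X_IT_J+X_JT_I\|_p$.

There is a function $\zeta_I$ of the block $I$ with $\|\zeta_I\|_{p/(p-1)}\le1$ such that
$$|\mathbb E[\zeta_IX_I]|\ge\tfrac13\|X_I\|_p,\qquad|\mathbb E[\zeta_IT_I]|\ge\tfrac13\|T_I\|_p.$$
Indeed, take norming functionals for $X_I$ and for $T_I$. If neither satisfies both inequalities, their average does. Let $\zeta_J$ be the same function applied to the block $J$. Testing against $\zeta_I\zeta_J$ gives
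$$\|X_IT_J+X_JT_I\|_p\ge2\,\big|\mathbb E[\zeta_IX_I]\,\mathbb E[\zeta_IT_I]\big|\ge\tfrac29\|X_I\|_p\|T_I\|_p.$$
Since $\operatorname{Var}\chi\ge3/16$, Lemmas A.3 and D.1 now give $\|G_2\|_p\ge c_0\gamma p\sigma_{n,p}$ with a universal $c_0>0$.

Theorem 2.8 gives $\|G_1\|_p\le2\gamma\bar d+C_0\gamma p\sigma_{n,p}$ with a universal $C_0$. Set $\varepsilon=\min\{1/2,\,c_0/(4C_0)\}$. By the triangle inequality and (13),
$$\|G\|_p\ge\frac{c_0}4\gamma p\sigma_{n,p}-2\varepsilon\gamma\bar d\ge\frac{c_0}4\gamma p\sigma_{n,p}-4\|G\|_p.$$
Hence $\|G\|_p\ge c_0\gamma p\sigma_{n,p}/20$. Averaging this with (13) proves the theorem. □

*Proof of Corollary 2.10.* The first claim combines Theorems 2.8 and 2.9. If $\bar\ell$ is $L$-Lipschitz, the sampling error in (2) has norm at most $L\sqrt{p/n}\,\sigma_{n,p}$. This gives the upper bound in the second claim.

The algorithm $\mathcal A^*$ has constant mean loss, so it gives the lower bound for the terms involving $\gamma$. For the remaining term, consider the constant algorithms with losses $L(f_*)_+$ and $L(-f_*)_+$. Their gaps differ by $LT/n$ in absolute value. By Lemma D.1, one of the two gaps has norm at least $cL\sqrt{p/n}\,\sigma_{n,p}$. □

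## E. Proofs of Sections 2.5 and 2.6

*Proof of Corollary 2.12.* For $f\in\mathrm{Lip}$, we have $|f-\mathbb Ef|\le\rho$, and $\|\rho(Z)\|_{\psi_\alpha}\le C_\alpha\Delta_\alpha$. Hence $\bar d\lesssim_\alpha\Delta_\alpha$. By Lemma A.2,
$$\sigma_{n,p}\lesssim_\alpha\Delta_\alpha\Big(1+\frac{p^{1/\alpha-1/2}}{\sqrt n}\Big).$$
Theorem 2.8 gives the upper bound. The symmetric Weibull law is balanced and has $\Delta_\alpha\asymp_\alpha1$. For this law, Lemma A.3 applied to $f(z)=z$ reverses the last display, and Theorem 2.9 gives the lower bound. □

*Proof of Corollary 2.13.* Both measures are balanced. By Corollary 2.10, it suffices to estimate $\bar d$ and $\sigma_{n,p}$.

In the Gaussian case, the equivalence of first and second moments of a Gaussian norm gives $\bar d\asymp\sqrt{\operatorname{tr}\Sigma}$. For $f\in\mathrm{Lip}$, the sum $\sum_jf(Z_j)$ is a $\sqrt{n\|\Sigma\|_{\rm op}}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $\sigma_{n,p}\lesssim\sqrt{\|\Sigma\|_{\rm op}}$. The coordinate along a top eigenvector has variance $\|\Sigma\|_{\rm op}$, so Lemma A.3 gives the reverse inequality.

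On the cube, $\bar d=1/2$. The sum $\sum_jf(Z_j)$ depends on $nq$ independent bits, each of which changes it by at most $1/q$. McDiarmid's inequality gives $\sigma_{n,p}\lesssim q^{-1/2}$. The proportion of ones belongs to $\mathrm{Lip}$ and has variance $1/(4q)$, so Lemma A.3 again gives the reverse inequality. □
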